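# On the Sign of the Error in Large-Antenna MIMO Outage Formulas: Exact Finite-Array Bounds and a Critical SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-antenna formulas for the distribution of the MIMO mutual information are routinely applied to small arrays, with no guarantee on the sign of the error. For IID Rayleigh fading, we prove that the large-antenna cumulant generating function is an upper bound on the exact one at every negative argument, for all antenna numbers and all SNRs. The derivative of the gap with respect to ln SNR lies between 0 and 1/4, and both constants are sharp. The same holds at negative integer arguments under arbitrary correlation at one end of the link. For IID fading it follows that the Coulomb fluid rate function gives a rigorous outage bound at every array size, and that the large-antenna mean underestimates the ergodic capacity by less than half a nat. We then determine when the Gaussian approximation is safe for IID fading. Its exponential tail bound holds for all arrays of a given aspect ratio and all rates below its mean if and only if the SNR is at most an explicit critical value, which is infinite for square arrays. At any fixed aspect ratio and noncritical SNR, the same value decides whether the Gaussian approximation itself overestimates the outage probability at all sufficiently large deviations.

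## I. Introduction

Over a slowly fading multiple-input multiple-output (MIMO) link, the relevant performance limit is the outage probability, that is, the lower tail of the mutual information [2]. Exact expressions involve determinants and transform inversions, so designs usually rest on large-antenna limits. The best known is the Gaussian approximation, with closed-form mean $\mu_0$ and variance $\sigma_0^2$ [3]–[5]. For deviations proportional to the number of antennas, Kazakopoulos *et al.* [6] computed the limiting rate function by the Coulomb fluid method.

Chen and McKay [7] expressed the exact moment generating function through a Painlevé V equation. Li, McKay and Chen [1] used this equation to compute the limiting cumulants and their finite-antenna corrections. Further asymptotic regimes were treated in [8], [9]. The high signal-to-noise ratio (SNR) limit is the diversity-multiplexing tradeoff (DMT) [10], whose finite-SNR form was studied in [11].

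Two observations in [1] motivate this work. First, the large-antenna formulas are accurate even with two or three antennas. Second, the Gaussian approximation overestimates outage at low SNR and, for unequal arrays, underestimates it at high SNR. The authors attribute the reversal to the sign of the third cumulant at the two SNR extremes. An asymptotic expansion, however, does not show that a formula is safe for a given array. Concentration inequalities [12], [13] and the high-SNR Chernoff bound of [14] do apply to finite arrays, but they do not give the limiting rate function at finite SNR.

In this paper we show that the large-antenna formulas are themselves exact inequalities. Consider independent and identically distributed (IID) Rayleigh fading with $m\ge n$ antennas at the two ends, $\beta=m/n$, and SNR $P$. Let $\mathcal K$ be the cumulant generating function (CGF) of the mutual information, and $\mathcal K_0$ its large-antenna approximation. We prove that

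$$
\mathcal K(\lambda)\le \mathcal K_0(\lambda),\qquad 0\le P\frac{\partial}{\partial P}\big[\mathcal K_0(\lambda)-\mathcal K(\lambda)\big]\le\frac14
$$

for all $m,n,P$ and all $\lambda\le0$. For negative integers $\lambda$, this extends to arbitrary one-sided correlation.

For the IID channel we then prove that the bound

$$
P_{\rm out}(\mu_0-\xi\sigma_0)\le e^{-\xi^2/2},\qquad \xi\ge0,
$$

holds for every array of ratio $\beta$ if and only if $P\le P_*(\beta)$. Here $P_*(1)=\infty$, and for $\beta>1$,

$$
P_*(\beta)=\frac{\beta}{\beta-1}\left(\gamma^{1/3}+\gamma^{-1/3}\right),\qquad \gamma=\frac{\sqrt\beta+1}{\sqrt\beta-1}. \tag{1}
$$

Square arrays, for which [1] found the Gaussian approximation least accurate at high SNR, are therefore the only shape for which this bound is safe at every size and every SNR.

The proof starts from the standard loop equation of random matrix theory [15]. We evaluate it at points where the finite-antenna correction becomes a positive combination of mean squares. Writing an error as a mean square follows the idea of Guerra's sum rules for spin glasses [16]. The closest classical analogue of the resulting inequality is that normalized Toeplitz determinants with positive symbol increase to their strong Szegő limit [17].

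Section II introduces the model. Section III proves the sum rule and treats correlated channels, and Section IV specializes it to the IID channel. Section V gives the outage bounds and the critical SNR. Section VI compares the outage probability with the Gaussian $Q$-function, using an estimate proved in the Appendix.

## II. System Model

Let $\mathbf H\in\mathbb C^{n_r\times n_t}$ have IID $\mathcal{CN}(0,1)$ entries, known to the receiver. With Gaussian inputs, the mutual information is

$$
\mathcal I=\ln\det(\mathbf I+\mathbf H\mathbf T\mathbf H^\dagger).
$$

The nonzero positive semidefinite matrix $\mathbf T$ combines the input covariance and the transmit correlation. Correlation at the receiver alone, with white inputs, is covered by transposition. We write

$$
P_{\rm out}(R)=\Pr(\mathcal I\le R),\qquad \mathcal K(\lambda)=\ln E\,e^{\lambda\mathcal I}.
$$

Outage is governed by $\lambda=-k$ with $k\ge0$.

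The *IID channel* is the case $\mathbf T=(P/n_t)\mathbf I$. For this channel we take $n_t=m\ge n=n_r$ and put $\rho=P/m$. If $n_t<n_r$, one exchanges the dimensions and replaces $P$ by $\beta P$.

Both the IID and the correlated channel reduce to the following ensemble. Let $m\ge n\ge1$ be integers, and let $\omega_1,\dots,\omega_n>0$ have the Wishart eigenvalue density, proportional to

$$
\prod_{i<j}(\omega_i-\omega_j)^2\prod_j\omega_j^{m-n}e^{-\omega_j}.
$$

Given $0<t_1<\dots<t_p$ and real numbers $k_1,\dots,k_p>0$, define

$$
\Phi=\prod_{i=1}^p\prod_{j=1}^n\Big(1+\frac{\omega_j}{t_i}\Big)^{-k_i},\qquad \langle F\rangle=\frac{E[F\Phi]}{E\,\Phi},
$$

$$
Z(s)=\sum_{j=1}^n\frac{\omega_j}{s+\omega_j},\qquad G=\sum_{i=1}^pk_i\langle Z(t_i)\rangle .
$$

Variances and covariances refer to $\langle\cdot\rangle$. Let $G(\theta)$ be the value of $G$ when every $t_i$ is replaced by $t_i/\theta$, which multiplies the SNR by $\theta$. Differentiation in $\theta$ gives

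$$
\ln E\,\Phi=-\int_0^1G(\theta)\,\frac{d\theta}{\theta}. \tag{2}
$$

For the IID channel, $p=1$, $t_1=1/\rho$, $k_1=k$ and $\ln E\Phi=\mathcal K(-k)$. In that case $G$ is, after rescaling its argument, the Painlevé function of [1], [7], and we write $\langle\cdot\rangle_k$ for the tilted law.

We need two lemmas. The first is the loop equation [15].

**Lemma 1.** *Let $F(\omega_1,\dots,\omega_n)$ be locally Lipschitz, with $F$ and its gradient of polynomial growth. Put $S=\sum_j\omega_j$. For $s>0$,*

$$
E\Big[F\big\{(m-Z(s))(n-Z(s))-sZ(s)\big\}+\sum_j\frac{s\omega_j}{s+\omega_j}\partial_jF\Big]=0, \tag{3}
$$

$$
E\Big[F\,(mn-S)+\sum_j\omega_j\partial_jF\Big]=0. \tag{4}
$$

*Proof.* For $v(\omega)=s\omega/(s+\omega)$ or $v(\omega)=\omega$, integration by parts gives

$$
E\Big[F\Big\{\sum_{i,j}\frac{v(\omega_i)-v(\omega_j)}{\omega_i-\omega_j}+\sum_jv(\omega_j)\Big(\frac{m-n}{\omega_j}-1\Big)\Big\}+\sum_jv(\omega_j)\partial_jF\Big]=0 .
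$$

The diagonal terms of the double sum are $v'(\omega_j)$, and there is no boundary term because $v(0)=0$. The double sum equals $(n-Z(s))^2$ for the first choice of $v$ and $n^2$ for the second. This gives (3) and (4). ∎

**Lemma 2.** *For every Lipschitz function $f$ and every $s>0$,*

$$
{\rm Var}\sum_jf(\omega_j)\le mn\,\|f'\|_\infty^2,\qquad {\rm Var}\,Z(s)\le\min\Big\{\frac14,\frac{mn}{s^2}\Big\}.
$$

*The same bounds hold when $\Phi=1$.*

*Proof.* The tilted law is an orthogonal polynomial ensemble for some weight $\nu$ on $(0,\infty)$. Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto the polynomials of degree less than $n$, with kernel $\Pi(a,b)$. The standard variance formula [18] reads

$$
{\rm Var}\sum_jf(\omega_j)=\|(1-\Pi)f\Pi\|_{\rm HS}^2=\frac12\iint(f(a)-f(b))^2\,\Pi(a,b)^2\,d\nu(a)\,d\nu(b). \tag{5}
$$

By polarization, sums of increasing functions are nonnegatively correlated. Taking $F=\Phi$ and $F=(S-\langle S\rangle)\Phi$ in (4) gives

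$$
{\rm Var}\,S+\sum_ik_i\,{\rm Cov}(S,Z(t_i))=\langle S\rangle=mn-G .
$$

Thus ${\rm Var}\,S\le mn$. The double integral in (5) now yields the first bound, and with it ${\rm Var}\,Z(s)\le mn/s^2$.

Next take $f(\omega)=s/(s+\omega)$, so that $\sum_jf(\omega_j)=n-Z(s)$. If $q$ is a polynomial of degree less than $n$, then so is $fq-q(-s)f$. Hence $(1-\Pi)f\Pi$ has rank at most one, and its Hilbert–Schmidt norm equals its operator norm. This operator equals $(1-\Pi)(f-\frac12)\Pi$, whose norm is at most $1/2$. ∎

## III. A Sum Rule for the Finite-Antenna Correction

### A. The General Inequality

Call $(s_1,\dots,s_p)$ *interlacing* if $t_1<s_1<t_2<\dots<t_p<s_p$. For such points, set

$$
w_l=\frac{s_l-t_l}{s_l}\prod_{i\ne l}\frac{s_l-t_i}{s_l-s_i},\qquad 
\zeta(s)=\frac12\Big(m+n+s-\sum_i\frac{k_is}{s-t_i}\Big).
$$

Define

$$
G_0=\sup_{\text{interlacing}}\ \sum_{l=1}^pw_l\big[mn-\zeta(s_l)^2\big],\qquad \mathcal K_0=-\int_0^1G_0(\theta)\,\frac{d\theta}{\theta}, \tag{6}
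$$

where $G_0(\theta)$ is obtained by replacing $t_i$ with $t_i/\theta$.

**Theorem 1.** *For all integers $m\ge n\ge1$, all $0<t_1<\dots<t_p$ and all $k_i>0$,*

$$
0\le G-G_0\le\min\Big\{\frac14,\frac{mn}{t_1^2}\Big\}, \tag{7}
$$

$$
0\le\mathcal K_0-\ln E\,\Phi\le\frac18\ln\Big(1+\frac{4e\,mn}{t_1^2}\Big). \tag{8}
$$

*Moreover, $\mathcal K_0$ is the large-antenna limit: if $m$, $n$ and all $k_i,t_i$ are multiplied by an integer $N\to\infty$, then $N^{-2}\ln E\,\Phi$ converges to the value of $\mathcal K_0$ at the original parameters.*

*Proof.* We first derive an identity valid for all interlacing points. Apply (3) with $F=\Phi$, using

$$
\sum_j\frac{\omega_j}{(s+\omega_j)(t+\omega_j)}=\frac{Z(t)-Z(s)}{s-t}.
$$

After completing the square, we obtain, for $s\notin\{t_1,\dots,t_p\}$,

$$
\sum_i\frac{k_is}{s-t_i}\langle Z(t_i)\rangle=mn-\zeta(s)^2+\big\langle(Z(s)-\zeta(s))^2\big\rangle . \tag{9}
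$$

The weights $w_l$ are positive by interlacing, and they are the coefficients in the partial fraction expansion

$$
\prod_i\frac{t_i-t}{s_i-t}=1-\sum_l\frac{w_ls_l}{s_l-t}.
$$

Setting $t=0$ shows that $\sum_lw_l<1$. Setting $t=t_i$ shows that $\sum_lw_ls_l/(s_l-t_i)=1$. Multiplying (9) at $s=s_l$ by $w_l$ and summing therefore gives the sum rule

$$
G=\sum_lw_l\big[mn-\zeta(s_l)^2\big]+\sum_lw_l\big\langle(Z(s_l)-\zeta(s_l))^2\big\rangle . \tag{10}
$$

The last sum is nonnegative, so $G\ge G_0$.

For the upper bound, put $t_{p+1}=\infty$. On each interval $(t_l,t_{l+1})$, the continuous function $\zeta$ runs from $-\infty$ to $+\infty$, while $\langle Z(s)\rangle$ is continuous and bounded. We can therefore choose interlacing points with $\zeta(s_l)=\langle Z(s_l)\rangle$. For this choice, (10) gives

$$
G-G_0\le\sum_lw_l\,{\rm Var}\,Z(s_l). \tag{11}
$$

Lemma 2 completes the proof of (7).

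Under the scaling by $N$, replace each $s_l$ by $Ns_l$. The weights are unchanged, so $G_0$ is multiplied by $N^2$. By (7), $G_0(\theta)$ is thus the uniform limit of the continuous functions $N^{-2}G(\theta)$, and is itself continuous. Now integrate (7), using (2) and the elementary bound

$$
\int_0^1\min\{1,a\theta\}\frac{d\theta}{\theta}\le\ln(1+ea),\qquad a\ge0. \tag{12}
$$

This gives (8). The right-hand side of (8) is unchanged by the scaling, which proves the last assertion. ∎

### B. Channels with One-Sided Correlation

Let $1/t_1>\dots>1/t_p$ be the distinct nonzero eigenvalues of $\mathbf T$. For a positive integer $k$, define $\mathcal K_0(-k)$ by (6), with $\{m,n\}$ replaced by $\{n_r,k\}$ and with $k_i$ equal to the multiplicity of $1/t_i$.

**Corollary 1.** *For all $n_t,n_r$, every nonzero positive semidefinite $\mathbf T$, and every positive integer $k$,*

$$
0\le\mathcal K_0(-k)-\mathcal K(-k)\le\tfrac18\ln\big(1+4e\,k\,n_r\|\mathbf T\|^2\big).
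$$

*If $\mathbf T$ is replaced by $\theta\mathbf T$, the derivative of this gap with respect to $\ln\theta$ lies in $[0,1/4]$. For every rate $R$,*

$$
P_{\rm out}(R)\le\inf_{k=1,2,\dots}e^{kR+\mathcal K_0(-k)} .
$$

*Proof.* We use the exchange of Gaussian matrices familiar from Rayleigh product channels [19]. Let $\mathbf X\in\mathbb C^{n_r\times k}$ have IID $\mathcal{CN}(0,1)$ entries, independent of $\mathbf H$. Average $\exp(-{\rm tr}\,\mathbf X^\dagger\mathbf H\mathbf T\mathbf H^\dagger\mathbf X)$ over $\mathbf X$ and $\mathbf H$ in the two possible orders. The result is

$$
E\,e^{-k\mathcal I}=E\prod_i\det(\mathbf I+\mathbf X\mathbf X^\dagger/t_i)^{-k_i}.
$$

Theorem 1 applies to the nonzero eigenvalues of $\mathbf X\mathbf X^\dagger$. The outage bound follows from Markov's inequality. ∎

The scaling in Theorem 1 here replaces $(n_r,\mathbf T,k)$ by $(Nn_r,\mathbf T\otimes\mathbf I_N/N,Nk)$. This is the usual large-antenna limit at fixed total power.

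## IV. The IID Channel: Closed Forms and Large SNR Behavior

From now on the channel is IID, and $k\ge0$ is real.

### A. Closed-Form Expressions

Let $x,y>0$ and $z\ge0$ solve

$$
n\rho=x(1+y+z),\qquad m\rho=y(1+x+z),\qquad k\rho=z(1+x+y). \tag{13}
$$

Up to signs, this is the parametrization used by Arquès [20] to count planar hypermaps.

The solution exists and is unique. Indeed, for $k>0$, the equations describe the critical point of

$$
x+y+z+xy+yz+zx-\rho(n\ln x+m\ln y+k\ln z),
$$

which is strictly convex and coercive in $(\ln x,\ln y,\ln z)$. For $k=0$, the same argument applies with $z=0$. The Jacobian of (13) is strictly diagonally dominant by columns, so the solution is smooth in the parameters, including at $k=0$.

Define

$$
R_0(k)=(m-k)\ln(1+x)+(n-k)\ln(1+y)+k\ln(1+x+y)-\frac{xy}{\rho}, \tag{14}
$$

$$
V(k)=\ln\frac{(1+x)(1+y)}{1+x+y}. \tag{15}
$$

The values $\mu_0=R_0(0)$ and $\sigma_0^2=V(0)$ are the usual parameters of the Gaussian approximation. For fixed $\beta$ and $P$, the quantities $x,y,z,V$ and $R_0/n$ depend only on $k/n$.

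**Proposition 1.** *For the IID channel,*

$$
G_0=\frac{xyz(1+x+y+z)}{\rho^2},\qquad \mathcal K_0(-k)=-\int_0^kR_0(\kappa)\,d\kappa,\qquad R_0'(k)=-V(k).
$$

*Both $R_0(k)$ and $V(k)$ tend to zero as $k\to\infty$.*

*Proof.* For $k>0$, substitute $s_1=(1+u)/\rho$ in (6). Then $G_0=\sup_{u>0}\min_{r\in\mathbb R}\mathcal G(u,r)$, where

$$
\mathcal G(u,r)=\frac{u}{1+u}(m-r)(n-r)+\Big(k-\frac u\rho\Big)r. \tag{16}
$$

At $r=xy/\rho$, equations (13) give $n-r=x(1+z)/\rho$ and $m-r=y(1+z)/\rho$. It follows that both partial derivatives of $\mathcal G$ vanish at $(u,r)=(z,xy/\rho)$. Through this point, $\mathcal G$ is concave in $u$ and convex in $r$. It is therefore a saddle point, and evaluating $\mathcal G$ there gives the formula for $G_0$. Stationarity also gives $\partial_kG_0=xy/\rho$.

The expression (14) is stationary in $x$ and $y$, since

$$
(m-k)\rho=(y-z)(1+x),\qquad (n-k)\rho=(x-z)(1+y).
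$$

Consequently $\partial_kR_0=-V$ and $\rho\,\partial_\rho R_0=xy/\rho=\partial_kG_0$. Also $R_0\to0$ as $\rho\to0$, and $G_0\to0$ as $k\to0$. Integrating in $\rho$ and $k$ gives the formula for $\mathcal K_0$.

Finally, $xy/\rho^2\le mn/(1+z)^2$, and $z\to\infty$ as $k\to\infty$. Hence $V\to0$, and $R_0\to0$ by dominated convergence. ∎

For computation, the integral has the following closed form, which can be checked by differentiation:

$$
\begin{aligned}
2\mathcal K_0(-k)={}&(m-k)^2\ln(1+x)+(n-k)^2\ln(1+y)+(m-n)^2\ln(1+z)\\
&-n^2\ln(1+y+z)-m^2\ln(1+x+z)-k^2\ln(1+x+y)\\
&+\rho^{-2}xyz\,\big(4+3(x+y+z)\big).
\end{aligned}
$$

For example, $m=n=k=P=1$ gives $\mathcal K_0\approx-0.5085$, against the exact value $\mathcal K\approx-0.5169$.

### B. The Error at Finite Antenna Numbers

**Theorem 2.** *For the IID channel with any $m\ge n\ge1$, $P>0$ and real $k>0$, the gap $\mathcal E=\mathcal K_0(-k)-\mathcal K(-k)$ satisfies*

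$$
0\le P\frac{\partial\mathcal E}{\partial P}\le\frac14, \tag{17}
$$

*and neither constant can be improved. Furthermore,*

$$
0\le\mathcal E\le\min\Big\{\frac18\ln\Big(1+\frac{4eP^2}{\beta}\Big),\ \frac{kP^3}{3\beta^2n}\Big\}. \tag{18}
$$

*If $k<m-n$, then at every SNR,*

$$
\mathcal E\le\frac1{12}\ln\frac{m-n}{m-n-k}. \tag{19}
$$

*Proof.* Theorem 1 gives (17), the nonnegativity of $\mathcal E$, and the first upper bound in (18).

At the point $s_1$ used in (11), we have $k/w_1=m+n+s_1-2\langle Z(s_1)\rangle\ge1/\rho$. Thus $w_1\le k\rho$, and $G-G_0\le kmn\rho^3$. Integration gives the second upper bound in (18).

The same estimate shows that $G-G_0\to0$ as $P\to0$. For the sharpness of $1/4$, take $m=n=k=1$ and $P\to\infty$. Then $x=y=z\sim\sqrt{P/2}$, so $G_0\to3/4$. On the other hand,

$$
G=1-\frac{E(1+P\omega_1)^{-2}}{E(1+P\omega_1)^{-1}}\to1 .
$$

By (17), it suffices to prove (19) in the limit $P\to\infty$. Put $\alpha=m-n$. Equations (13) imply $(\alpha-k)\rho=y-x-z-2xz$. Hence $y\ge(\alpha-k)\rho$, and $x,z$ stay bounded. It follows that $y/\rho\to\alpha-k$ and $x\to n/(\alpha-k)$. Uniformly for $0\le\kappa\le k$, we obtain

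$$
R_0(\kappa)-n\ln\rho\to(m-\kappa)\ln(m-\kappa)-(\alpha-\kappa)\ln(\alpha-\kappa)-n. \tag{20}
$$

For the exact CGF, monotone convergence and the moments of the Wishart determinant give

$$
\mathcal K(-k)+nk\ln\rho\to\sum_{j=1}^n\ln\frac{\Gamma(\alpha+j-k)}{\Gamma(\alpha+j)}.
$$

The digamma function satisfies $\sum_{j=1}^n\psi(a+j)=(a+n)\psi(a+n)-a\psi(a)-n$. Therefore

$$
\lim_{P\to\infty}\mathcal E=\int_0^k\big[B(\alpha-\kappa)-B(m-\kappa)\big]d\kappa,\qquad B(t)=t\ln t-t\psi(t)-\tfrac12 .
$$

The classical Stirling bounds $0<B(t)<1/(12t)$ give (19). ∎

**Corollary 2.** *For the IID channel, $E\,\mathcal I-\mu_0$ is nonnegative and nondecreasing in $P$. Its limit as $P\to\infty$ is $B(m-n)-B(m)$, where $B(0)=1/2$. It is therefore less than $1/2$ when $m=n$, and less than $1/(12(m-n))$ when $m>n$.*

*Proof.* Since $\mathcal E/k\to E\,\mathcal I-\mu_0$ as $k\downarrow0$, the first assertion follows from Theorem 2. As $P\to\infty$, we have $E\,\mathcal I-n\ln\rho\to\sum_{j=1}^n\psi(m-n+j)$. For $m>n$, compare this with (20) at $\kappa=0$. For $m=n$, we have $x=y\sim\sqrt{n\rho}$, so $\mu_0-n\ln\rho\to n\ln n-n$. ∎

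*Remark 1.* It was observed in [1] that, for unequal arrays, the computed correction terms stay bounded as $P$ grows. Theorem 2 bounds the entire correction to the CGF for $0<k<m-n$, and shows that infinite SNR is the worst case.

*Remark 2.* Exchanging the optimizations at the saddle point of (16) gives

$$
G_0=\min_{0\le r\le n}\Big\{kr+\Big(\sqrt{(m-r)(n-r)}-\sqrt{r/\rho}\Big)_+^2\Big\}.
$$

At high SNR, the second term becomes the parabola $(m-r)(n-r)$ obtained in [1]. The exact DMT [10] joins the integer points of this parabola by straight lines, and exceeds it by $1/4$ at half-integers. Inequality (17) says that the SNR slopes of the two CGFs obey this same bound at every finite SNR.

## V. The Tail Distribution and the Critical SNR

### A. Outage Bounds for Every Array

For $R\le\mu_0$, define the large-antenna rate function

$$
J(R)=\sup_{k\ge0}\big[-kR-\mathcal K_0(-k)\big].
$$

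If $0<R\le\mu_0$, the supremum is attained at the unique $k$ with $R_0(k)=R$. At that point,

$$
J'(R)=-k,\qquad J''(R)=1/V(k). \tag{21}
$$

Since $\mathcal K(-k)\to-\infty$ as $k\to\infty$, (18) implies the same for $\mathcal K_0(-k)$. Hence $J(0+)=\infty$, and $J=\infty$ on $(-\infty,0]$. For fixed $\beta$ and $P$, the quantity $J(nr)/n^2$ does not depend on $n$.

**Theorem 3.** *For the IID channel with any $m\ge n\ge1$ and $P>0$, and for $R\le\mu_0$,*

$$
\frac34\Big(1+\frac{4eP^2}\beta\Big)^{-1/8}e^{-J(R-\delta)}\ \le\ P_{\rm out}(R)\ \le\ e^{-J(R)}, \tag{22}
$$

*where $\delta=2\ln(1+2eP/\sqrt\beta)$.*

*Proof.* The upper bound follows from Markov's inequality and $\mathcal K(-k)\le\mathcal K_0(-k)$.

For the lower bound we may assume $R>\delta$. Since $\mathcal I=\int_{1/\rho}^\infty Z(s)\,ds/s$, Lemma 2 and (12) give, for every $k\ge0$,

$$
\sqrt{{\rm Var}\,\mathcal I}\le\int_{1/\rho}^\infty\min\Big\{\frac12,\frac{\sqrt{mn}}s\Big\}\frac{ds}s\le\frac\delta4 .
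$$

The mean $\langle\mathcal I\rangle_k$ decreases continuously from $E\,\mathcal I\ge\mu_0$ to zero. Choose $k$ with $\langle\mathcal I\rangle_k=R-\delta/2$. By Chebyshev's inequality, the tilted probability of $R-\delta\le\mathcal I\le R$ is at least $3/4$. Hence

$$
P_{\rm out}(R)\ge\tfrac34\,e^{\mathcal K(-k)+k(R-\delta)}.
$$

Now apply (18) and the definition of $J$. ∎

At fixed $\beta$ and $P$, neither $\delta$ nor the prefactor in (22) depends on $n$. The upper bound thus has the exact large-antenna exponent, which is the quantity studied in [1], [6].

### B. Comparison with the Gaussian Exponent

Write

$$
R=\mu_0-\xi\sigma_0,\qquad D(R)=J(R)-\xi^2/2 .
$$

**Theorem 4.** *Consider the IID channel with a rational ratio $\beta\ge1$, and let $P_*(\beta)$ be as in (1).*

1. *If $P\le P_*(\beta)$, then for every array of ratio $\beta$ and every $\xi\ge0$,*
$$
P_{\rm out}(\mu_0-\xi\sigma_0)\le e^{-\xi^2/2}. \tag{23}
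$$
2. *If $P>P_*(\beta)$, there is a number $r_\times\in(0,\mu_0/n)$, depending only on $\beta$ and $P$, such that $D>0$ on $(0,nr_\times)$ and $D<0$ on $(nr_\times,\mu_0)$. For each $r\in(r_\times,\mu_0/n)$, inequality (23) fails at $R=nr$ for all large $n$, by a factor exponential in $n^2$.*

*Proof.* By (21), $D(\mu_0)=D'(\mu_0)=0$ and

$$
D''(R_0(k))=\frac1{V(k)}-\frac1{V(0)}. \tag{24}
$$

We therefore determine the shape of $V$.

Put $c=1+z$ and $d=(m-n)\rho$. The first two equations in (13) determine $x,y$ uniquely from $c$, by the convexity argument following (13). The third equation then determines $k$. Thus $k\mapsto c$ is continuous and injective, and it increases from $1$ to $\infty$.

Differentiating the first two equations gives

$$
\frac{\partial\ln x}{\partial c}=-\frac{c+x-y}{c(c+x+y)},\qquad \frac{\partial\ln y}{\partial c}=-\frac{c+y-x}{c(c+x+y)}.
$$

In particular, $xy$ decreases with $c$. Since $1/(e^V-1)=(1+x+y)/(xy)$, we also obtain

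$$
\frac{\partial}{\partial c}\,\frac1{e^V-1}=\frac{\Theta(c)}{xy\,c\,(c+x+y)},\qquad \Theta(c)=c(2+x+y)-(y-x)^2 .
$$

The identities $c(y-x)=d$ and $c(x+y)=(m+n)\rho-2xy$ give

$$
\Theta(c)=2c+(m+n)\rho-2xy-\frac{d^2}{c^2}.
$$

This is strictly increasing in $c$ and tends to infinity. If $\Theta(1)\ge0$, then $V$ is strictly decreasing. If $\Theta(1)<0$, then $V$ first increases strictly and then decreases strictly to zero.

At $c=1$ we have $(1+x+y)^2=1+2(m+n)\rho+d^2$, so

$$
\Theta(1)=1-d^2+\sqrt{1+2(m+n)\rho+d^2}.
$$

This is positive when $m=n$. When $m>n$, it is nonnegative exactly when

$$
d^3-3d\le2\,\frac{\beta+1}{\beta-1}=\gamma+\gamma^{-1},
$$

that is, when $d\le\gamma^{1/3}+\gamma^{-1/3}$. Since $d=P(\beta-1)/\beta$, this is the condition $P\le P_*(\beta)$. Moreover, $\Theta(1)=0$ only at $P=P_*(\beta)$.

If $P\le P_*$, then (24) gives $D\ge0$, and (23) follows from (22).

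If $P>P_*$, let $R$ decrease from $\mu_0$ to zero. By (24), $D$ is first strictly concave and negative, and then strictly convex. It tends to $+\infty$, so it has exactly one further zero. At $R=nr$ with $r_\times<r<\mu_0/n$, the value $D(R)$ is a negative constant times $n^2$, whereas $J(R-\delta)-J(R)=O(n)$. The lower bound in (22) completes the proof. ∎

The critical SNR is about 8.9 dB for $\beta=3/2$, 6.7 dB for $\beta=2$, and 4.5 dB for $\beta=4$. It tends to $P=2$ as $\beta\to\infty$. For $P\le P_*$, the rate $\mu_0-\sigma_0\sqrt{2\ln(1/\varepsilon)}$ has outage probability at most $\varepsilon$, whatever the array size.

*Remark 3.* The right-hand side of (23) cannot be multiplied by a universal factor that tends to zero as $\xi\to\infty$. To see this, take $m=n=1$, $R=\ln2$ and $P\to\infty$. Then $P_{\rm out}\sim1/P$, while $\mu_0=\ln P-1+o(1)$ and $2\sigma_0^2=\ln(P/4)+o(1)$. Hence $\xi^2/2=\ln P-2+o(1)$, and $P_{\rm out}\,e^{\xi^2/2}\to e^{-2}$.

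## VI. Refining the Comparison to the Gaussian $Q$-Function

The Gaussian approximation itself is $Q(\xi)=(2\pi)^{-1/2}\int_\xi^\infty e^{-u^2/2}du$. By Remark 3, it is not an upper bound uniformly over all $P\le P_*$. At a fixed SNR, however, the same threshold governs it.

**Theorem 5.** *Consider the IID channel with fixed rational $\beta\ge1$ and fixed $P\ne P_*(\beta)$. Write $R=\mu_0-\xi\sigma_0$.*

1. *If $P<P_*$, there is $\xi_0=\xi_0(\beta,P)$ such that $P_{\rm out}(R)<Q(\xi)$ for every array of ratio $\beta$ and every $\xi\ge\xi_0$.*
2. *If $P>P_*$ and $r>r_\times$, there is $\xi_0=\xi_0(\beta,P,r)$ such that $P_{\rm out}(R)>Q(\xi)$ for every such array whenever $\xi\ge\xi_0$ and $R\ge nr$.*
3. *If $P>P_*$ and $r<r_\times$, then for all large $n$ we have $P_{\rm out}(R)<Q(\xi)$ whenever $R\le nr$.*

The proof uses the following estimate, established in the Appendix.

**Lemma 3.** *Fix $\beta$ and $P$. Uniformly in $k\ge0$,*

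$$
\langle\mathcal I\rangle_k=\mu_0-k\sigma_0^2+O\big((1+k)^2/n\big).
$$

*The total variation distance between the tilted law of $\mathcal I$ and the normal law with mean $\langle\mathcal I\rangle_k$ and variance $\sigma_0^2$ is $O((1+k)/n)$.*

*Proof of Theorem 5.* Constants may depend on $\beta,P,r$. Outage is impossible for $R\le0$, so assume $R>0$. Then $\xi=O(n)$, and a large $\xi_0$ forces $n$ to be large.

The ratio $D(R)/n^2$ is a smooth function of $\xi/n$, independent of $n$. Its value and first two derivatives vanish at zero. Its third derivative there has the strict sign of $\Theta(1)$, by (24) and the fact that $\partial k/\partial c=(1+x+y)/\rho>0$ at $c=1$. Together with the shape of $D$ found in Theorem 4, this gives a constant $b>0$ such that

$$
D(R)\ge b\,\xi^3/n\ \text{ in case 1},\qquad D(R)\le-b\,\xi^3/n\ \text{ in case 2}. \tag{25}
$$

For $1\le\xi\le n^{2/3}$ and large $n$, Lemma 3 supplies $k$ with $\langle\mathcal I\rangle_k=R$ and $k\sigma_0=\xi+O(\xi^2/n)$. This $k$ maximizes $-kR-\mathcal K(-k)$. By (18), the maximum is $J(R)+O(\xi/n)$. Therefore

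$$
P_{\rm out}(R)=e^{-J(R)+O(\xi/n)}\big\langle e^{k(\mathcal I-R)}\mathbf 1\{\mathcal I\le R\}\big\rangle_k . \tag{26}
$$

*The range $\xi\le n^{2/5}$.* Put $L(a)=e^{a^2/2}Q(a)$. For $a\ge1/2$, the function $L(a)$ is of order $1/a$, and $L'(a)=O(a^{-2})$. By Lemma 3, the last factor in (26) equals

$$
L(k\sigma_0)+O(\xi/n)=L(\xi)\big(1+O(\xi^2/n)\big).
$$

Thus $\ln[P_{\rm out}(R)/Q(\xi)]=-D(R)+O(\xi^2/n)$. By (25), this proves cases 1 and 2 in the present range once $\xi_0$ is large.

*Upper bounds for $\xi>n^{2/5}$.* Theorem 3 gives

$$
\ln\frac{P_{\rm out}(R)}{Q(\xi)}\le-D(R)+O(\ln n).
$$

In case 1, $D(R)\ge bn^{1/5}$. In case 3, $D(R)$ is at least a positive constant times $n^2$. Both cases follow.

*Lower bounds for $\xi>n^{2/5}$.* If $\xi\le n^{2/3}$, Lemma 3 shows that the interval $[R-n^{-1/4},R]$ has tilted probability at least a constant times $n^{-1/4}$. Using (26) and $Q(\xi)\le e^{-\xi^2/2}$, we obtain

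$$
\ln\frac{P_{\rm out}(R)}{Q(\xi)}\ge-D(R)-O(\xi n^{-1/4}+\ln n).
$$

If $\xi>n^{2/3}$ and $R\ge nr$, use the lower bound in (22). By (21), $J''$ is bounded on $[nr/2,\mu_0]$, so $J(R-\delta)-J(R)=O(\xi)$. The logarithm of the ratio is then at least $-D(R)-O(\xi)$. In both subranges the error is $o(\xi^3/n)$ uniformly, and (25) proves case 2. ∎

## VII. Conclusion

For the IID Rayleigh channel, the large-antenna CGF bounds the exact one from above at all negative arguments. The SNR slope of the gap is a weighted mean square and never exceeds $1/4$. This turns the limiting mean and rate function into guarantees for arrays of any size. It also shows that the Gaussian exponential bound is safe for all arrays of a given ratio exactly up to the critical SNR (1).

With one-sided correlation, we proved the CGF bounds only at negative integer arguments. Real arguments and two-sided correlation are not covered. The constant $\xi_0$ in Theorem 5 is not explicit, and that theorem excludes $P=P_*$.

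## Appendix: Normal Approximation under the Tilted Law

We prove Lemma 3 by combining the loop equation with Stein's method, in the manner of [21]. Put $t=1/\rho$, which is proportional to $n$.

For $s\ge t$, let $\bar\zeta(s)\in(0,n)$ solve $(m-\bar\zeta)(n-\bar\zeta)=s\bar\zeta$. Define

$$
Y(s)=Z(s)-\bar\zeta(s),\qquad \Delta(s)=m+n+s-2\bar\zeta(s)\ge s .
$$

The braces in (3) then equal $Y^2-\Delta Y$. Also, $\bar\zeta(s)$ is the value of $xy/\rho$ at $k=0$ and $\rho=1/s$. The proof of Proposition 1 therefore gives $\mathcal I-\mu_0=\int_t^\infty Y(s)\,ds/s$.

Let $\chi$ be bounded and Lipschitz. Apply (3) with $F=\chi(\mathcal I)e^{-k\mathcal I}$, divide by $s\Delta(s)$, and integrate over $s\ge t$. We obtain

$$
\big\langle(\mathcal I-\mu_0-A+kU)\,\chi(\mathcal I)\big\rangle_k=\big\langle U\chi'(\mathcal I)\big\rangle_k, \tag{27}
$$

where

$$
A=\int_t^\infty\frac{Y(s)^2}{s\Delta(s)}\,ds,\qquad U=\sum_j\frac{\omega_j}{t+\omega_j}\int_t^\infty\frac{ds}{\Delta(s)(s+\omega_j)} .
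$$

Each summand of $U$ has derivative at most $2/t^2$ in absolute value. Lemma 2 thus gives, uniformly in $k$,

$$
\sqrt{{\rm Var}\,\mathcal I}=O(1),\qquad \sqrt{{\rm Var}\,U}=O(1/n),\qquad \sqrt{{\rm Var}\,Y(s)}=O(n/s). \tag{28}
$$

Next we bound the means. At $k=0$, equation (3) with $F=1$ reads $(\Delta-EY)\,EY={\rm Var}\,Y$. Since $\Delta-EY\ge s$, we have $0\le EY(s)\le mn/s^3$. The identity $\partial_k\langle X\rangle_k=-{\rm Cov}(X,\mathcal I)$ and (28) then yield

$$
\langle Y(s)\rangle_k=O\big((1+k)n/s\big),\qquad \langle U\rangle_k=EU+O(k/n).
$$

Expanding $Y^2$ around $\langle Y\rangle_k$ and using $\int_t^\infty s^{-4}ds=O(n^{-3})$, we find

$$
\langle A\rangle_k=O\big((1+k)^2/n\big),\qquad \big\langle|A-\langle A\rangle_k|\big\rangle_k=O\big((1+k)/n\big). \tag{29}
$$

Taking $\chi=1$ in (27) now gives

$$
\langle\mathcal I\rangle_k=\mu_0-k\,EU+O\big((1+k)^2/n\big).
$$

Integration over $0\le k\le1$ yields $\mathcal K(-1)=-\mu_0+\frac12EU+O(1/n)$. Proposition 1 yields $\mathcal K_0(-1)=-\mu_0+\frac12\sigma_0^2+O(1/n)$. By (18), these differ by $O(1/n)$. Hence $EU=\sigma_0^2+O(1/n)$, which proves the first assertion of Lemma 3.

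Finally, centering (27) gives

$$
\big\langle(\mathcal I-\langle\mathcal I\rangle_k)\chi(\mathcal I)-\sigma_0^2\chi'(\mathcal I)\big\rangle_k=\big\langle(U-\sigma_0^2)\chi'(\mathcal I)\big\rangle_k+{\rm Cov}\big(A-kU,\chi(\mathcal I)\big).
$$

By the estimates above, the right-hand side is $O((1+k)/n)\,(\|\chi\|_\infty+\|\chi'\|_\infty)$. For every measurable $h$ with $0\le h\le1$ and a standard normal variable $\mathcal N$, Stein's equation $f'(u)-uf(u)=h(u)-Eh(\mathcal N)$ has a solution with $\|f\|_\infty\le\sqrt{\pi/2}$ and $\|f'\|_\infty\le2$ [22, Lemma 2.4]. Taking $\chi(v)=f((v-\langle\mathcal I\rangle_k)/\sigma_0)$ proves the total variation bound. ∎

## References

[1] S. Li, M. R. McKay, and Y. Chen, "On the distribution of MIMO mutual information: An in-depth Painlevé based characterization," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1301.5033.

[2] İ. E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, 1999.

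[3] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[4] A. L. Moustakas, S. H. Simon, and A. M. Sengupta, "MIMO capacity through correlated channels in the presence of correlated interferers and noise: A (not so) large N analysis," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, "A new approach for mutual information analysis of large dimensional multi-antenna channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] P. Kazakopoulos, P. Mertikopoulos, A. L. Moustakas, and G. Caire, "Living at the edge: A large deviations approach to the outage MIMO capacity," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:0907.5024.

[7] Y. Chen and M. R. McKay, "Coulomb fluid, Painlevé transcendents, and the information theory of MIMO systems," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

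[8] H. Chen, M. Chen, G. Blower, and Y. Chen, "Single-user MIMO system, Painlevé transcendents and double scaling," arXiv:1711.09372, 2017.

[9] C. Min and X. Wu, "Asymptotics of the Hankel determinant and orthogonal polynomials arising from the information theory of MIMO systems," arXiv:2510.06739, 2025.

[10] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] S. Loyka and G. Levin, "Finite-SNR diversity-multiplexing tradeoff via asymptotic analysis of large MIMO systems," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, vol. 5, 2000.

[13] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "Backing off from infinity: Performance bounds via concentration of spectral measure for random MIMO channels," arXiv:1312.2574, 2013.

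[14] Ö. Oyman, R. U. Nabar, H. Bölcskei, and A. J. Paulraj, "Characterizing the statistical properties of mutual information in MIMO channels," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[15] K. Johansson, "On fluctuations of eigenvalues of random Hermitian matrices," *Duke Math. J.*, vol. 91, 1998.

[16] F. Guerra, "Sum rules for the free energy in the mean field spin glass model," *Fields Inst. Commun.*, vol. 30, 2001.

[17] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. Amer. Math. Soc., 2005, ch. 6.

[18] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*. Amer. Math. Soc., 2011.

[19] S. Yang and J.-C. Belfiore, "Diversity-multiplexing tradeoff of double scattering MIMO channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] D. Arquès, "Relations fonctionnelles et dénombrement des hypercartes planaires pointées," in *Combinatoire énumérative*, Lecture Notes in Math., vol. 1234. Springer, 1986.

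[21] G. Lambert, M. Ledoux, and C. Webb, "Quantitative normal approximation of linear statistics of β-ensembles," *Ann. Probab.*, vol. 47, 2019.

[22] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.
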